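\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb,amsmath}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage[sort,compress,noadjust]{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\Sl}{\mathsf{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf Adaptive Robust Control Contraction Metrics with Many Parameters: \\ Worst-Case Limits on the Certified Adaptation Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
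\maketitle

\begin{abstract}
An adaptive robust control contraction metric certifies tracking only while the parameter estimate moves at a speed of order at most $1/\mu$, where $\mu$ bounds the logarithmic derivative of the metric with respect to the parameters.
This work determines how $\mu$ must scale with the number of parameters $p$.
We assume that every frozen model has a well-conditioned metric with bounded gradient and that the regressors are bounded and Lipschitz.
No quantitative bound is placed on the nominal dynamics.
For every convex body of parameters, the worst-case optimal $\mu$ is then a purely geometric quantity, up to constant factors in $\mu$ and in the permitted loss of contraction rate.
At fixed conditioning, $\ell_1$ radius and small rate loss, it stays bounded on $\ell_1$ balls and grows linearly in $p$ on boxes and Euclidean balls.
The lower bound holds with eight states, and persists if the estimation transients are included directly in the contraction inequality.
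Locally Lipschitz control Lyapunov functions incur no such growth.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Adaptive controllers are increasingly built on models with many unknown parameters.
When the uncertainty is unmatched, a natural design assigns a control contraction metric (ccm) \cite{ccm,rccm} to each parameter value and uses the one selected by the current estimate \cite{universal}.
Gessow and Lopez \cite{gessow} showed that such a family retains its transient bounds if its logarithmic derivative with respect to each parameter is at most a constant $\mu$.
They called the family an adaptive robust ccm (arccm).
The price is a limit on the speed of the estimator that is inversely proportional to $\mu$.
In \cite{gessow} the constant is left to a line search, and the example has two unmatched parameters.
It is therefore natural to ask what happens with many.
\emph{If every frozen model is uniformly easy to control, must $\mu$ still grow with the number of parameters?}

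Bounds of this kind on a moving norm go back to the theory of slowly varying systems \cite{desoer,kato}.
For linear plants, a Lyapunov or Riccati equation singles out one certificate for each model, and its sensitivity can be estimated without counting parameters; see, e.g., \cite{perdomo}.
The ccm inequalities come with no such canonical solution.
The usual substitute is to interpolate frozen designs \cite{stilwell,wukim}, or to search over polynomial or gridded families \cite{bliman,xu}.
These works provide existence results and sufficient conditions.
To our knowledge, it has not been determined how small $\mu$ can be made as $p$ grows, or whether a joint search over all families can be guaranteed to beat interpolation.

This work answers both questions in the worst case over the systems of Assumption~\ref{as:frozen}.
We introduce a number $\Sl(\Theta,r)$ that depends only on the parameter set $\Theta$ and a tolerance $r$.
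Averaging frozen designs achieves $\mu$ of order $\Sl$ (Theorem~\ref{thm:upper}).
Our main result is the converse: for every convex body $\Theta$ there is an eight-state system on which no family of metrics does better, up to constants in $\mu$ and $r$ (Theorem~\ref{thm:lower}).
We compute the order of $\Sl$ for $\ell_1$ balls, Euclidean balls and boxes, and find that growth with $p$ is decided by the shape of the set.
Finally, a nonsmooth form of the Lyapunov condition in the appendix of \cite{gessow} can always be met with $\mu$ independent of $p$.
The convexity gained by working with metrics can thus cost a factor of order $p$ in certified adaptation speed.

Several tools are borrowed.
The quantity $\Sl$ is in the spirit of the gentle partitions of unity of Lee and Naor \cite{leenaor}.
We estimate it using randomized rounding \cite{rounding}, Maurey's sampling argument \cite{maurey} and Assouad's hypercube argument \cite{tsybakov}.
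The Lyapunov construction is a multiplicative form of McShane's formula \cite{mcshane}.

\textit{Notation:} We write $|\cdot|$ for the $\ell_1$ norm and $\|\cdot\|$ for the Euclidean and spectral norms.
The all-ones vector is $\one$, and $Z[c]\triangleq c^\top Zc$.
For a vector field $a$ with Jacobian $\nabla a$, the derivative of a matrix field $W$ along $a$ is $\partial_aW$, and
\[
\Lie_aW\triangleq-\partial_aW+\nabla a\,W+W\nabla a^\top .
\]
The symbol $\asymp$ means equality up to absolute constant factors.

\section{Problem Formulation and Preliminaries}
\label{sec:problem}

We study smooth systems
\begin{equation}
\label{eq:system}
\dot x=F_\theta(x,u)\triangleq f(x)+\Delta(x)^\top\theta+B(x)u
\end{equation}
with $x\in\R^n$ and $u\in\R^m$.
The parameter $\theta$ lies in a convex body $\Theta\subset\R^p$, i.e., a compact convex set with nonempty interior.
The columns of $\Delta^\top$ and $B$ are $\Delta_i$ and $b_j$, and $f_\theta\triangleq f+\Delta^\top\theta$.

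\begin{definition}[\cite{gessow}]
\label{def:arccm}
An \emph{arccm} with rate $\lambda>0$ and constants $\alpha,\mu$ is a family of dual metrics $W_\theta(x)$, uniformly bounded above and below and $C^1$ in $(x,\theta)$, together with matrices $Y_\theta(x)$, such that on $\R^n\times\Theta$
\begin{align}
&\Lie_{f_\theta}W_\theta+BY_\theta+Y_\theta^\top B^\top\preceq-2\lambda W_\theta-\tfrac1{\alpha^2}\Delta^\top\Delta, \tag{C1}\label{eq:c1}\\
&\Lie_{b_j}W_\theta=0,\quad j=1,\dots,m, \tag{C2}\label{eq:c2}\\
&-\mu W_\theta\preceq\nabla_{\theta_i}W_\theta\preceq\mu W_\theta,\quad i=1,\dots,p. \tag{C3}\label{eq:c3}
\end{align}
\end{definition}

\begin{remark}
The term $\Delta^\top\Delta$ is printed with the opposite sign in \cite{gessow}.
We use the sign required by the Schur complement step there.
The results on arccm's below hold with either sign, since the lower bounds use only points where $\Delta=0$.
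\end{remark}

Condition \eqref{eq:c3} replaces the traditional practice of putting the estimation transients into the contraction inequality.
Our main lower bound covers that practice as well.

\begin{definition}
\label{def:tolerate}
A $C^1$ family $W_\theta(x)\succ0$ satisfying \eqref{eq:c2} \emph{tolerates speed $\bar\omega\ge0$ at rate $\lambda$} if for all $x$, $\theta\in\Theta$ and $|\omega|\le\bar\omega$ there is a $Y$ with
\begin{equation}
\label{eq:tolerate}
\Lie_{f_\theta}W_\theta-\sum_i\omega_i\nabla_{\theta_i}W_\theta+BY+Y^\top B^\top\preceq-2\lambda W_\theta .
\end{equation}
\end{definition}

An arccm tolerates speed $\bar\omega$ at rate $\lambda-\mu\bar\omega/2$, so it certifies contraction at speeds below $2\lambda/\mu$.
The explicit factor $p$ in the speed limit of \cite{gessow} is thus unnecessary in the $\ell_1$ norm.
Any true dependence on $p$ lies in $\mu$.
We examine it under the following hypothesis.

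\begin{assumption}
\label{as:frozen}
There are constants $\lambda,\alpha,L>0$, $\kappa>1$ and $g\ge0$ with the following property.
For each $\eta\in\Theta$, some smooth pair $(W^\eta,Y^\eta)$ satisfies \eqref{eq:c1} and \eqref{eq:c2} at $\theta=\eta$, with
\[
I\preceq W^\eta(x)\preceq\kappa I,\qquad \|\partial_aW^\eta(x)\|\le g\|a\|
\]
for all $x,a\in\R^n$. Moreover,
\[
g\sup_{i,x}\|\Delta_i(x)\|+2\kappa\sup_{i,x}\|\nabla\Delta_i(x)\|\le L .
\]
\end{assumption}

Neither continuity in $\eta$ nor any bound on $f$ or $B$ is required.
The constant $L$ measures the robustness of a frozen design, because
\begin{equation}
\label{eq:margin}
\|\Lie_{f_\theta}W^\eta-\Lie_{f_\eta}W^\eta\|\le L|\theta-\eta| .
\end{equation}
Given a permitted loss $\eps\in(0,\lambda)$, our goal is to find the smallest $\mu$ for which Assumption~\ref{as:frozen} guarantees an arccm with rate $\lambda-\eps$.

We use two classical inequalities \cite{djt,pisier}.
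Khintchine's inequality gives $\E|\sigma^\top y|\ge\|y\|/2$ for $\sigma$ uniform on $\{\pm1\}^p$.
Grothendieck's theorem states that for every real matrix $T$ with columns $T_1,\dots,T_p$ and all $y_1,\dots,y_N\in\R^p$,
\begin{equation}
\label{eq:groth}
\sum_k\|Ty_k\|\le K_G\max_i\|T_i\|\max_{\sigma\in\{\pm1\}^p}\sum_k|\sigma^\top y_k| ,
\end{equation}
where $K_G<1.79$.

\section{Main Result}
\label{sec:main}

\subsection{Overview}
We begin by defining and evaluating the geometric quantity $\Sl$.
Next, we bound the optimal $\mu$ from above and from below in terms of $\Sl$.
The section ends with the consequences for computing an arccm.

\subsection{Interpolation Rules and the Gradient Condition}

\begin{definition}
\label{def:rule}
An \emph{interpolation rule} consists of nodes $\eta_1,\dots,\eta_N\in\Theta$ and weights $\nu_k:\Theta\to[0,1]$ that sum to one.
It has \emph{spread} at most $r$ and \emph{slope} at most $\ell$ if
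\begin{align}
\textstyle\sum_k\nu_k(\theta)\,|\sigma^\top(\eta_k-\theta)|&\le r, \label{eq:spread}\\
\textstyle\frac12\sum_k|\nu_k(\theta)-\nu_k(\theta')|&\le\ell\,|\theta-\theta'| \label{eq:slope}
\end{align}
for all $\theta,\theta'\in\Theta$ and $\sigma\in\{\pm1\}^p$.
The infimum of the slopes of the rules with spread at most $r$ is $\Sl(\Theta,r)$.
\end{definition}

Equivalently, a rule is a random node $\eta$ whose law is Lipschitz in $\theta$ in total variation.
By convexity, \eqref{eq:spread} extends to $\sigma\in[-1,1]^p$.
Note that $\eta$ need only be close to $\theta$ in each fixed direction.
The distance $|\eta-\theta|$ may be far larger than $r$, so none of the frozen designs in use need be valid at $\theta$.

Consider three sets of $\ell_1$ radius $D$:
\begin{gather*}
\Theta_1=\{|\theta|\le D\},\qquad \Theta_2=\{\|\theta\|\le D/\sqrt p\},\\
\Theta_\infty=[-D/p,D/p]^p .
\end{gather*}

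\begin{proposition}
\label{prop:values}
For every convex body, $\Sl(\Theta,r)\le p/r$. If $p\ge2$ and $0<r\le D/18$, then
\begin{align*}
\Sl(\Theta_1,r)&\asymp\min\{\sqrt p/r,\ D/r^2\},\\
\Sl(\Theta_2,r)&\asymp\sqrt p/r+p/\sqrt{rD},\\
\Sl(\Theta_\infty,r)&\asymp\sqrt p/r+p/D .
\end{align*}
\end{proposition}

\begin{proof}
\emph{Upper bounds.}
Fix a cubic grid of mesh $h$.
Round the coordinates of $\theta$ independently to adjacent grid values, obtaining $\zeta$ with $\E\zeta=\theta$.
Let $\eta$ be a point of $\Theta$ nearest to $\zeta$ in $\ell_1$, chosen once for each grid point.
The law of $\zeta_i$ is $(1/h)$-Lipschitz in $\theta_i$, so this rule has slope at most $1/h$.
With $V=\E\|\zeta-\theta\|^2\le ph^2/4$, independence gives
\begin{equation}
\label{eq:round}
\E|\sigma^\top(\eta-\theta)|\le\sqrt V+\E|\eta-\zeta| .
\end{equation}
Since $\E|\eta-\zeta|\le\E|\theta-\zeta|\le ph/2$, the choice $h=r/p$ proves the first claim.

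For $\Theta_\infty$, use a grid through the vertices that divides each side into $\lceil D/(r\sqrt p)\rceil$ parts.
Then $\eta=\zeta$, $\sqrt V\le r$ and $1/h\le\sqrt p/(2r)+p/(2D)$.

For $\Theta_1$, use $h\mathbb Z^p$.
Then also $V\le h|\theta|\le hD$.
Rounding reverses no sign, so $|\zeta|-|\theta|=\sigma^\top(\zeta-\theta)$ for a sign vector $\sigma$ of $\theta$.
Hence $\E|\eta-\zeta|=\E(|\zeta|-D)_+\le\sqrt V$.
By \eqref{eq:round}, $h=\max\{r/\sqrt p,\,r^2/(4D)\}$ gives spread at most $r$.

For $\Theta_2$, put $R=D/\sqrt p$. Radial projection gives
\begin{align*}
|\eta-\zeta|&\le\sqrt p\,(\|\zeta\|-R)_+\\
&\le\tfrac{\sqrt p}{2R}\big(2|\theta^\top(\zeta-\theta)|+\|\zeta-\theta\|^2\big).
\end{align*}
As $\E|\theta^\top(\zeta-\theta)|\le Rh/2$, the spread is at most $h\sqrt p+p^2h^2/(8D)$.
Take $h=\min\{r/(2\sqrt p),\,2\sqrt{rD}/p\}$.

\emph{Lower bounds.}
Fix a rule with spread at most $r$ and slope at most $\ell$.
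Suppose $\Theta$ contains the points $\theta^\sigma=(\delta\sigma,\theta^\circ)$, $\sigma\in\{\pm1\}^k$, for a fixed $\theta^\circ\in\R^{p-k}$.
Call a coordinate $i\le k$ of the node $\eta$ \emph{wrong} at $\theta^\sigma$ if $\sigma_i\eta_i\le0$.
If $\sigma$ and $\sigma'$ differ only in coordinate $i$, then every node is wrong in that coordinate at $\theta^\sigma$ or at $\theta^{\sigma'}$.
By \eqref{eq:slope}, the two probabilities of being wrong sum to at least $1-2\delta\ell$.
Averaging over $\sigma$ and $i$ shows that
\begin{equation}
\label{eq:assouad}
\ell\ge1/(4\delta)
\end{equation}
whenever the expected number of wrong coordinates is at most $k/4$ at every $\theta^\sigma$.
We apply this three times.

First, Khintchine's inequality and \eqref{eq:spread} give $\E\|\eta-\theta\|\le2r$.
At most $\sqrt k\,\|\eta-\theta\|/\delta$ coordinates are wrong.
Thus $\delta=8r/\sqrt k$ and $\theta^\circ=0$ give $\ell\ge\sqrt k/(32r)$, provided the points lie in $\Theta$.
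Taking $k=\min\{p,\lfloor(D/(8r))^2\rfloor\}$ settles $\Theta_1$.
For $\Theta_2$ and $\Theta_\infty$ we may take $k=p$ if $8r\sqrt p\le D$.
Otherwise $\sqrt p/r<8p/D\le8p/\sqrt{rD}$, and the next two bounds suffice.

Second, at a vertex $\theta$ of $\Theta_\infty$, \eqref{eq:spread} gives $\E|\eta-\theta|\le r$.
With $k=p$ and $\delta=D/p$, the expected number of wrong coordinates is at most $pr/D\le p/4$.
Hence $\ell\ge p/(4D)$.

Third, for $\Theta_2$ take $k=\lfloor p/2\rfloor$ and $\delta=6\sqrt{rD}/p\le\sqrt2D/p$.
Choose $\theta^\circ$ with equal entries so that $\theta=\theta^\sigma$ lies on the boundary sphere.
All entries of $\theta$ have modulus at most $\sqrt2D/p$, so
\[
\E\|\eta-\theta\|^2\le2\,\E\,\theta^\top(\theta-\eta)\le3rD/p .
\]
The expected number of wrong coordinates is at most $3rD/(p\delta^2)=p/12\le k/4$.
Hence $\ell\ge p/(24\sqrt{rD})$.
\end{proof}

Every rule turns frozen designs into an arccm.

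\begin{theorem}
\label{thm:upper}
Let Assumption~\ref{as:frozen} hold and let $0<\eps<\lambda$.
For every $\mu>(\kappa-1)\,\Sl(\Theta,\eps/L)$ there is an arccm with rate $\lambda-\eps$, constants $\alpha,\mu$, and $I\preceq W_\theta\preceq\kappa I$.
\end{theorem}

\begin{proof}
Put $r=\eps/L$ and take a rule with spread at most $r$ and slope at most $\mu/(\kappa-1)$.
Replace $\nu(\theta)$ by $\E\,\nu((1-t)\theta+t\zeta)$, where $\zeta$ has a smooth density supported in $\Theta$.
The weights become smooth, the slope does not increase, and the spread is at most $1.1r$ for small $t>0$.
Set
\begin{equation}
\label{eq:average}
(W_\theta,Y_\theta)=\textstyle\sum_k\nu_k(\theta)\,(W^{\eta_k},Y^{\eta_k}).
\end{equation}
The bounds on $W_\theta$ and \eqref{eq:c2} are inherited. Next,
\[
W_\theta-W_{\theta'}=\sum_k\big(\nu_k(\theta)-\nu_k(\theta')\big)(W^{\eta_k}-I)\preceq\mu|\theta-\theta'|I ,
\]
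which gives \eqref{eq:c3} because $I\preceq W_\theta$.

Let $d_k=\theta-\eta_k$.
Averaging the frozen inequalities shows that \eqref{eq:c1} holds at rate $\lambda$ up to the error
$\mathcal E=\sum_k\nu_k\Lie_{\Delta^\top d_k}W^{\eta_k}$.
Fix $x$ and a unit vector $\xi$.
Let $T$ and $T'$ have columns $\Delta_i(x)$ and $\nabla\Delta_i(x)^\top\xi$.
Applying \eqref{eq:groth} to $y_k=\nu_kd_k$ yields
\[
\mathcal E[\xi]\le\sum_k\nu_k\big(g\|Td_k\|+2\kappa\|T'd_k\|\big)\le1.1K_GLr\le2\eps .
\]
Hence $\mathcal E\preceq2\eps W_\theta$, and \eqref{eq:c1} holds at rate $\lambda-\eps$.
\end{proof}

\subsection{Optimality of Interpolation}

The average \eqref{eq:average} makes no use of the dynamics, and one might expect a joint search over all families to do much better.
The main result states that in the worst case it does not.

\begin{theorem}
\label{thm:lower}
Let $\Theta\subset\R^p$ be a convex body, let $0<\eps<\lambda$, and suppose $\Sl_0\triangleq\Sl(\Theta,9\eps)>0$.
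There is a system \eqref{eq:system} with $n=8$, $m=3$ and constant $B$ that satisfies Assumption~\ref{as:frozen} with $\kappa=5$, $L=11$, $\alpha=1$, and for which:

(a) every arccm with rate $\lambda-\eps$ has $\mu>\Sl_0/5$;

(b) no family tolerates speed $15\eps/\Sl_0$ at rate $\lambda-\eps$.
\end{theorem}

The competing families may have any condition number and any feedback gain.
The proof builds a system whose contraction inequalities force every valid family to encode an interpolation rule.
We first show that any finite list of inequalities of a certain type can be imposed with eight states.

\begin{definition}
\label{def:network}
A \emph{network} consists of finitely many \emph{stations} and \emph{wires}.
A wire leads from $(P,c)$ to $(P',c')$, where $P,P'$ are stations, possibly equal, and $c,c'\in\R^2$ are unit vectors.
It carries data $\tau>0$, $\gamma\in\R$ and $\sigma\in[-1,1]^p$.
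A \emph{solution at $\eta$} assigns to each station a symmetric matrix $\frac34I\preceq Z_P\preceq\frac94I$ such that, on every wire, $Z_P[c]$ and $Z_{P'}[c']$ lie in $[1,2]$ and
\begin{equation}
\label{eq:solution}
Z_{P'}[c']\ge e^{\gamma+\tau\sigma^\top\eta}Z_P[c].
\end{equation}
\end{definition}

\begin{lemma}
\label{lem:realize}
Let $0<\eps<\lambda$, and let $\eta_1,\dots,\eta_N\in\Theta$ be an $(\eps/8)$-net of $\Theta$ in $\ell_1$.
Suppose a network has a solution at each $\eta_k$.
Then there is a system with $n=8$, $m=3$ and constant $B$ that satisfies Assumption~\ref{as:frozen} with $\kappa=5$, $L=11$, $\alpha=1$, and there are points $x_P\in\R^8$, with the following property.
If $W_\theta$ tolerates a speed $\bar\omega\ge0$ at rate $\lambda-\eps$, then a fixed $2\times2$ principal block $Z_{P,\theta}$ of $W_\theta(x_P)$ satisfies
\begin{equation}
\label{eq:wire}
Z_{P',\theta}[c']\ge e^{\gamma+\tau(\sigma^\top\theta-3\eps)}Z_{P,\theta}[c]
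\end{equation}
on every wire. If $\sigma=0$ and $|\theta-\theta'|\le\bar\omega\tau$, then also
\begin{equation}
\label{eq:wire2}
Z_{P',\theta'}[c']\ge e^{\gamma-3\eps\tau}Z_{P,\theta}[c].
\end{equation}
\end{lemma}

\begin{proof}
Split each wire into three wires with data $(\tau/3,\gamma/3,\sigma)$, using two new stations with direction $(1,0)$.
A solution extends to the new stations by multiples of $I$ that interpolate the end values geometrically.
The inequalities \eqref{eq:wire} and \eqref{eq:wire2} for the pieces imply those for the whole wire.
We may therefore assume that there are no loops and that at most one wire joins any two stations.
Place the stations at distinct points $q_P$ of the curve $(t,t^2,t^3)$ in $\R^3$, and draw the wires as segments.
No four of these points are coplanar, so the segments meet each other and the stations only at endpoints.

\emph{Step 1: Dynamics along a wire.}
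Put $\lambda_0=\lambda+\eps/2$. For a wire $w$ define
\[
a_w(q)=-\lambda_0\Big(q-\frac{q_{P'}-e^{-\lambda_0\tau}q_P}{1-e^{-\lambda_0\tau}}\Big).
\]
The trajectory $q_w(t)$ of $a_w$ from $q_P$ traverses the segment in time $\tau$.
Choose a smooth $\rho:[0,\tau]\to[0,1]$ that is $0$ near $0$ and $1$ near $\tau$, with $0\le\dot\rho\le2/\tau$.
Choose a skew-symmetric $\Omega$ with $e^\Omega c=c'$, and put $R(t)=e^{\rho(t)\Omega}$ and $c(t)=R(t)c$.
Extend $c(\cdot)$ to $\R^3$ by nearest-point projection onto the segment; this is smooth because $\rho$ is constant near the ends.

Take smooth compactly supported $\beta_w,\psi_w:\R^3\to[0,1]$ such that $\beta_w(q_w(t))=\tau\dot\rho(t)/2$, and $\psi_w=1$ exactly on the segment. Define
\begin{align*}
G_w(q,\theta)&=\beta_w(q)\big[(\gamma/\tau+\sigma^\top\theta)I+2\Omega/\tau\big],\\
H_w(q)&=I-\psi_w(q)\,c(q)c(q)^\top,\\
\mathcal Q_{w,\theta}Z&=-\partial_{a_w}Z+G_wZ+ZG_w^\top .
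\end{align*}
The matrix $H_w\succeq0$ is singular only on the segment, where its kernel is spanned by $c(t)$.
For a $C^1$ symmetric field $Z(q)$, let $X(t)=Z(q_w(t))[c(t)]$.
Since $\dot c=\dot\rho\,\Omega c$, at $q_w(t)$ we have
\begin{equation}
\label{eq:identity}
(\mathcal Q_{w,\theta}Z)[c(t)]=-\dot X+\dot\rho\,(\gamma+\tau\sigma^\top\theta)X .
\end{equation}

\emph{Step 2: Extending the solutions to $\R^3$.}
Fix the solution at $\eta_k$ and a wire, with end values $X_0=Z_P[c]$ and $X_1=Z_{P'}[c']$. Put
\begin{align*}
Z^k(q_w(t))&=R\big[(1-\rho)Z_P+\rho\,e^{-\Omega}Z_{P'}e^{\Omega}\big]R^\top-\varsigma I,\\
\varsigma&=(1-\rho)X_0+\rho X_1-X_0^{1-\rho}X_1^\rho .
\end{align*}
The second derivative of $X_0^{1-\rho}X_1^\rho$ in $\rho$ lies in $[0,1]$, so $0\le\varsigma\le1/8$.
Hence $\frac58I\preceq Z^k\preceq\frac94I$.
Also $X(t)=X_0^{1-\rho}X_1^\rho$, so \eqref{eq:solution} and \eqref{eq:identity} give
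\begin{equation}
\label{eq:onwire}
(\mathcal Q_{w,\eta_k}Z^k)[c(t)]\le0 .
\end{equation}
Near each station, $Z^k$ equals $Z_P$ on all incident wires.
It therefore extends locally: by a constant near a station, by projection near an interior point of a wire, and by $I$ elsewhere.
A partition of unity yields a smooth $Z^k$ on $\R^3$ with the same bounds and the same values on the wires, equal to $I$ outside a compact set.

By \eqref{eq:onwire}, the form $\mathcal Q_{w,\eta_k}Z^k-\frac\eps4Z^k$ is negative on the nonzero vectors of $\ker H_w$.
It is negative definite outside a compact set.
By compactness, it is bounded above by $KH_w$ for some $K>0$ and all $w,k,q$.
Replacing $\eta_k$ by $\theta$ adds $2\beta_w\sigma^\top(\theta-\eta_k)Z^k$.
After enlarging $K$, we obtain for $|\theta-\eta_k|\le\eps/8$
\begin{equation}
\label{eq:finsler}
\mathcal Q_{w,\theta}Z^k-KH_w\preceq\tfrac\eps2Z^k,\qquad-\partial_{a_w}Z^k\preceq KI .
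\end{equation}

\emph{Step 3: The system.}
The state is $x=(q,z,v,s)\in\R^3\times\R^2\times\R^2\times\R$.
Let $\pi_w(s)$ be a smooth partition of unity on $\R$ with bounded derivatives, such that $\pi_w(s_w)=1$ at some point $s_w$.
Write $\bar a=\sum_w\pi_wa_w$, and likewise $\bar G$ and $\bar H$.
For $\delta>0$, let $\chi(z,v)\in[0,1]$ be smooth, equal to one near the origin, and supported in $\|(z,v)\|\le\delta$, with $\|(z,v)\|\,\|\nabla\chi\|\le\delta$.
A slowly varying function of $\log\|(z,v)\|$ has these properties. Set
\begin{equation}
\label{eq:hard}
\begin{aligned}
\dot q&=\bar a,\qquad(\dot v,\dot s)=u,\\
\dot z&=-\lambda_0z+4Kv+\chi\big[\bar Gz+4K(\bar H-I)v\big].
\end{aligned}
\end{equation}
This system is affine in $\theta$.
For $|\theta-\eta_k|\le\eps/8$ use the frozen dual metric
\[
W^k=\diag\left(I_3,\begin{bmatrix}2Z^k(q)&-I/4\\-I/4&2I\end{bmatrix},1\right).
\]
It satisfies $I\preceq W^k\preceq5I$ and \eqref{eq:c2}, and its gradient bound $g$ does not depend on $\delta$.

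Below, $O(\delta)$ is uniform in $x$ and $\theta\in\Theta$.
The $q$ rows of $\nabla f_\theta$ are $[-\lambda_0I,\,0,\,0,\,\partial_s\bar a]$.
Up to $O(\delta)$, the $z$ rows are
\[
\big[\,0,\ \ \chi\bar G-\lambda_0I,\ \ 4K(\chi\bar H+(1-\chi)I),\ \ 0\,\big].
\]
The regressor $\Delta_i$ equals $\chi\sum_w\pi_w\beta_w\sigma_{w,i}\,z$ in the $z$ rows and zero elsewhere.
Thus $\|\Delta_i\|\le\delta$ and $\|\nabla\Delta_i\|\le1+O(\delta)$.

Up to $O(\delta)$, the $(q,z)$ principal block of $\Lie_{f_\theta}W^k+2\lambda W^k+\Delta^\top\Delta$ is therefore block diagonal.
Its $q$ block is $-\eps I$, and its $z$ block is
\begin{multline*}
2\sum_w\pi_w\big[\chi(\mathcal Q_{w,\theta}Z^k-KH_w)\\
-(1-\chi)(\partial_{a_w}Z^k+KI)\big]-2\eps Z^k\preceq-\eps Z^k
\end{multline*}
by \eqref{eq:finsler}.
So the $(q,z)$ block is negative definite for small $\delta$.
All other entries lie in actuated rows or columns, and a smooth $Y$ cancels them.
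This proves \eqref{eq:c1} with $\alpha=1$.
Finally, $g\delta+10(1+O(\delta))\le11$ for small $\delta$, so Assumption~\ref{as:frozen} holds.

\emph{Step 4: The wire inequalities.}
Let $W_\theta$ be as in the statement.
By \eqref{eq:c2} it does not depend on $(v,s)$.
Let $Z_\theta(q)$ be its $z$ block at $z=0$, and put $x_P=(q_P,0,0,0)$.
At $x=(q_w(t),0,0,s_w)$ we have $f_\theta=(a_w,0,0,0)$, and the $z$ rows of $\nabla f_\theta$ are exactly $[0,\,G_w-\lambda_0I,\,4KH_w,\,0]$.
Evaluate \eqref{eq:tolerate} at rate $\lambda-\eps$ on the vector $(0,c(t),0,0)$.
Since $H_wc(t)=0$ and $2(\lambda_0-\lambda+\eps)=3\eps$,
\[
\Big(\mathcal Q_{w,\theta}Z_\theta-\sum_i\omega_i\nabla_{\theta_i}Z_\theta\Big)[c(t)]\le3\eps Z_\theta[c(t)] .
\]
Let $\theta(t)$ move from $\theta$ to $\theta'$ with velocity $\omega=(\theta'-\theta)/\tau$, and put $X(t)=Z_{\theta(t)}(q_w(t))[c(t)]$.
By \eqref{eq:identity},
\[
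\dot X\ge\big[\dot\rho\,(\gamma+\tau\sigma^\top\theta(t))-3\eps\big]X .
\]
Integration gives \eqref{eq:wire} when $\theta'=\theta$, and \eqref{eq:wire2} when $\sigma=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: The networks.}
Fix an $(\eps/8)$-net $\eta_1,\dots,\eta_N$ in $\Theta$.
For $j\ge1$ let $\Phi_j=([1,2]\cap2^{-j}\mathbb Z)^N$, and let $\Phi=\bigcup_j\Phi_j$.
Put $c_1=(1,0)$, $c_2=(0,1)$ and $c_{3,4}=(1,\pm1)/\sqrt2$.
The $j$th network has a station $P_\phi$ for each $\phi\in\Phi_j$, and two further ingredients.

First, for all $\phi,\phi'\in\Phi_j$, $\sigma\in\{\pm1\}^p\cup\{0\}$ and $\tau\in\{1,\frac12,\dots,\frac1j\}$, it has a wire from $(P_\phi,c_1)$ to $(P_{\phi'},c_1)$ with
\[
\gamma=\min_k\big[\log(\phi'_k/\phi_k)-\tau\sigma^\top\eta_k\big].
\]
Second, for each quadruple in $\Phi_j$ with $\phi^1+\phi^2=\phi^3+\phi^4$, it has a station $Q$.
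For $l=1,\dots,4$, wires with $\gamma=0$, $\sigma=0$ and $\tau=1/j$ join $(P_{\phi^l},c_1)$ and $(Q,c_l)$ in both directions.

A solution at $\eta_k$ is given by
\[
Z_{P_\phi}=\phi_kI,\qquad
Z_Q=\begin{bmatrix}\phi^1_k&\frac12(\phi^3_k-\phi^4_k)\\ \frac12(\phi^3_k-\phi^4_k)&\phi^2_k\end{bmatrix}.
\]
Indeed, $Z_Q[c_l]=\phi^l_k$.
If $y=\frac12\operatorname{tr}Z_Q$, the eigenvalues of $Z_Q$ are within $\sqrt2\min\{y-1,2-y\}$ of $y$, and so lie in $[\frac34,\frac94]$.
Let $\Sigma_j$ be the system given by Lemma~\ref{lem:realize}.
We show that $\Sigma_j$ satisfies (a) and (b) for all large $j$.

\emph{Step 2: Extracting a rule.}
Suppose that for infinitely many $j$ we are given a family $W^j_\theta$ for $\Sigma_j$ that tolerates speed zero at rate $\lambda-\eps$. Put
\[
X^j_\theta(\phi)=Z^j_{P_\phi,\theta}[c_1]\,/\,Z^j_{P_\one,\theta}[c_1]
\]
for $\phi\in\Phi_j$, and $X^j_\theta(\phi)=1$ on the rest of $\Phi$.
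The wires with $\sigma=0$ and $\tau=1/j$ give $e^{-3\eps/j}\le X^j\le2e^{3\eps/j}$.
By Tychonoff's theorem, the sequence has a cluster point $X:\Theta\times\Phi\to[1,2]$ in the product topology.
Any finite collection of its values is a limit along a common subsequence.

We have $Z[c_1]+Z[c_2]=Z[c_3]+Z[c_4]$ for every $2\times2$ matrix $Z$.
The wires at $Q$ therefore give, in the limit,
\begin{equation}
\label{eq:additive}
X_\theta(\phi^1)+X_\theta(\phi^2)=X_\theta(\phi^3)+X_\theta(\phi^4)
\end{equation}
whenever $\phi^1+\phi^2=\phi^3+\phi^4$.
With $d_k=\sigma^\top(\eta_k-\theta)$, the other wires give, for all $\tau\in\{1,\frac12,\frac13,\dots\}$,
\begin{equation}
\label{eq:limitwire}
X_\theta(\phi')\ge e^{-3\eps\tau}\min_k\Big\{\frac{\phi'_k}{\phi_k}e^{-\tau d_k}\Big\}X_\theta(\phi).
\end{equation}

By \eqref{eq:additive}, the increment of $X_\theta$ over a coordinate step of $\Phi_j$ does not depend on the base point.
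So $X_\theta$ is affine on each $\Phi_j$, and hence on $\Phi$.
Taking $\sigma=0$ and $\tau\to0$ in \eqref{eq:limitwire} shows that $X_\theta$ is nondecreasing in each coordinate, and that $X_\theta(2\cdot\one)=2X_\theta(\one)=2$.
Consequently,
\[
X_\theta(\phi)=\nu(\theta)^\top\phi
\]
for a probability vector $\nu(\theta)$.

By continuity, \eqref{eq:limitwire} holds for this linear function on all of $[1,2]^N$.
Take $\phi$ in the interior and $\phi'_k=\phi_ke^{\tau d_k}$, and let $\tau\to0$.
Doing so for both $\sigma$ and $-\sigma$ gives
\[
\big|\textstyle\sum_k\nu_k\phi_kd_k\big|\le3\eps\,\nu^\top\phi ,
\]
which extends to the closed cube.
Apply this to $\phi^\pm_k=\frac32\pm\frac12\operatorname{sign}d_k$ and subtract:
\[
\textstyle\sum_k\nu_k|d_k|\le3\eps\,\nu^\top(\phi^++\phi^-)=9\eps .
\]
Thus $\nu$ is an interpolation rule with spread at most $9\eps$.

\emph{Step 3: The slope.}
Put $\mu_0=\Sl_0/5$.
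If (a) fails for infinitely many $j$, apply Step 2 to arccm's with $\mu\le\mu_0$.
By \eqref{eq:c3} and convexity of $\Theta$, each $\log Z^j_{P_\phi,\theta}[c_1]$ is $\mu_0$-Lipschitz in $\theta$.

If (b) fails for infinitely many $j$, apply Step 2 to families that tolerate $\bar\omega=3\eps/\mu_0$.
The loop at $P_\phi$ with $\sigma=0$ and $\tau=1/j$ has $\gamma=0$.
Using \eqref{eq:wire2} on it $\lceil j|\theta-\theta'|/\bar\omega\rceil$ times shows that $\log Z^j_{P_\phi,\theta}[c_1]$ changes by at most $\mu_0|\theta-\theta'|+3\eps/j$ between $\theta$ and $\theta'$.

In either case, $\log X_\theta(\phi)$ is $2\mu_0$-Lipschitz in $\theta$.
Since $X\le2$, the function $X_\theta(\phi)$ is $4\mu_0$-Lipschitz.
Letting $\phi$ range over $\{1,2\}^N$ shows that $\nu$ has slope at most $4\mu_0<\Sl_0$.
This contradicts the definition of $\Sl_0$.
\end{proof}

The value $L=11$ is only a choice of time unit.
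For any $L>0$ and $\kappa\ge5$, let $\mu^\star$ be the infimal $\mu$ at rate $\lambda-\eps$, in the worst case over systems that satisfy Assumption~\ref{as:frozen} with these $\lambda,\kappa,L$.
The two theorems give
\begin{equation}
\label{eq:sandwich}
\tfrac15\,\Sl(\Theta,99\eps/L)\le\mu^\star\le(\kappa-1)\,\Sl(\Theta,\eps/L).
\end{equation}
Now fix $\kappa$, $L$, $D$ and $\eps\le LD/1800$, and let $p\to\infty$.
By Proposition~\ref{prop:values}, $\mu^\star$ stays bounded on $\Theta_1$ and has exact order $p$ on $\Theta_2$ and $\Theta_\infty$.
On the box $[-1,1]^p$, where $D=p$, its exact order is $\sqrt p$.
By Theorem~\ref{thm:lower}(b), and Theorem~\ref{thm:upper} with loss $\eps/2$, the largest speed that is always tolerated has the reciprocal order in each case.

It may seem odd that the largest of the sets $\Theta_\infty\subset\Theta_2\subset\Theta_1$ is the easiest.
The reason is that frozen designs at parameter values that can never occur are still useful as nodes.
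If Assumption~\ref{as:frozen} extends from a box to the $\ell_1$ ball through its vertices, the growth with $p$ disappears.

\subsection{Offline / Online Computation}
\label{sub:computation}

The shape of $\Theta$ also governs the size of the offline problem.
The first part below parallels the known approximation schemes for polynomial optimization on the simplex \cite{deklerk}.

\begin{corollary}
\label{cor:size}
(a) Let Assumption~\ref{as:frozen} hold on the simplex $\{\theta\ge0,\ |\theta|\le D\}$, let $0<\eps<\lambda$, and put $d=\lceil(LD/\eps)^2\rceil$.
There is an arccm with rate $\lambda-\eps$ and $\mu=(\kappa-1)d/D$ that is a polynomial in $\theta$ of degree at most $d$.

(b) Let $\Theta=\Theta_\infty$, $p\ge2$ and $D\ge162\eps$.
The system in Theorem~\ref{thm:lower} can be chosen so that every arccm with rate $\lambda-\eps$ of the form $W_\theta=\sum_{l=1}^J\varphi_l(\theta)W_l(x)$ has $J\ge e^{p/8}$, whatever the scalar functions $\varphi_l$.
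\end{corollary}

\begin{proof}
(a) Let $\eta$ be the mean of $d$ independent random vertices of the simplex, each with expectation $\theta$.
The weights are Bernstein polynomials of degree $d$.
The spread is at most $D/\sqrt d$ by a variance bound, and the slope is at most $d/D$.
The proof of Theorem~\ref{thm:upper} applies without smoothing.

(b) Suppose infinitely many $\Sigma_j$ admit such an arccm with a fixed $J<e^{p/8}$.
All minors of order $J+1$ of the array $X^j_\theta(\phi)$, $\phi\in\Phi_j$, vanish.
The same then holds for $X$, so the vectors $\nu(\theta)$ span a space of dimension at most $J$.

By Hoeffding's inequality, a Hamming ball of radius $p/4$ contains at most $2^pe^{-p/8}$ vertices of the box.
Greedy selection thus yields at least $e^{p/8}$ vertices at mutual $\ell_1$ distance greater than $D/2$.
At each of them $\E|\eta-\theta|\le9\eps$, so $\nu(\theta)$ gives mass greater than $1/2$ to the ball of radius $D/4$ about $\theta$.
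These balls are disjoint.
The matrix of masses that the selected $\nu(\theta)$ give to them is strictly diagonally dominant, so it has rank at least $e^{p/8}$.
This is a contradiction.
\end{proof}

On a simplex, then, $\binom{p+d}{d}$ frozen designs suffice, which is polynomial in $p$ for fixed $LD/\eps$.
They can be computed independently, and \eqref{eq:c3} never has to be imposed in a solver.
Online, the geodesic controller of \cite{gessow} is applied to \eqref{eq:average}.
On a box, no choice of basis avoids exponential growth in the worst case.

\section{Illustrative Example}
\label{sec:example}

The systems of Theorem~\ref{thm:lower} are selected by a compactness argument, and we have no bound on their stiffness that is uniform in $p$.
If the state dimension may grow linearly with $p$, the same effect occurs in an explicit system without stiffness.
Let $\Theta=[-1/p,1/p]^p$, $z,v,y\in\R^{2p}$ and $s\in\R^p$.
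With functions acting entrywise, put
\begin{gather*}
\sigma=\sin s,\qquad\Lambda=\diag(\sigma,-\sigma),\qquad c=\sin(y)/\sqrt{2p},\\
\psi(z)=\tanh(\sqrt{2p}\,z)/\sqrt{2p}.
\end{gather*}
The dynamics are $(\dot v,\dot s,\dot y)=u$ and
\begin{equation}
\label{eq:example}
\dot z=(1+\theta^\top\sigma)\psi(z)-\tfrac32z-2\Lambda z+1000(I-cc^\top)v .
\end{equation}
On a Euclidean ball of fixed radius about the origin, the Jacobian is bounded uniformly in $p$.

\begin{proposition}
\label{prop:example}
System \eqref{eq:example} satisfies Assumption~\ref{as:frozen} with $\lambda=1/4$, $\kappa=7$, $L=14$ and $\alpha^2=3p$.
Every arccm for it has rate at most $1/2$ and $\mu\ge p/4$.
\end{proposition}

\begin{proof}
Let $Z=\diag(\one+p\theta/2,\one-p\theta/2)$.
Take the constant dual metric with blocks $W_{zz}=4Z$, $W_{zv}=-I$, $W_{vv}=2I$, and the identity on $(s,y)$.
Then $I\preceq W\preceq7I$ and $g=0$.
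The regressors are $\sigma_i\psi(z)$ in the $z$ rows, so $\|\Delta_i\|\le1$ and $\|\nabla\Delta_i\|\le1$.

The matrix $\nabla\psi$ is diagonal with entries in $[0,1]$, and $1+\theta^\top\sigma\ge0$.
Hence half of the $z$ block of $\Lie_{f_\theta}W+2\lambda W$ is at most
\begin{equation}
\label{eq:halfblock}
4Q-Z-1000(I-cc^\top),\qquad Q=(\theta^\top\sigma I-2\Lambda)Z .
\end{equation}
Here $Q$ is diagonal, has trace zero, and has entries of modulus at most $9/2$.
For a unit vector $\xi$, put $t=(1-|\xi|^2/(2p))^{1/2}$.
Then $(I-cc^\top)[\xi]\ge t^2$.
Factoring the differences of squares and using Cauchy--Schwarz gives $\sum_l|\xi_l^2-\frac1{2p}|\le2t$, so $Q[\xi]\le9t$.
Thus \eqref{eq:halfblock} evaluated on $\xi$ is at most $36t-1000t^2-\frac12<-\frac16$.
Since $\Delta^\top\Delta\preceq pI$ and $Y$ can cancel the other blocks, \eqref{eq:c1} holds with $\alpha^2=3p$.

Now take any arccm. By \eqref{eq:c2} it depends on the state only through $z$.
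Evaluate \eqref{eq:c1} at $z=v=0$, where $f_\theta=0$, on the vector $(c,0,0,0)$, with $y$ chosen so that $\sqrt{2p}\,c\in\{\pm1\}^{2p}$.
The choice $s=0$ shows that the rate is at most $1/2$.
The choice $\sigma\in\{\pm1\}^p$ and $\theta=\sigma/p$ gives $c^\top(\frac12I-2\Lambda)W_{zz}c\le0$.
Averaging over the signs of $c$ yields
\[
\textstyle\sum_lX_l(\sigma)\le4\sum_l\Lambda_{ll}X_l(\sigma),
\]
where $X_l(\sigma)$ is the $l$th diagonal entry of $W_{zz}$ at $z=0$ and $\theta=\sigma/p$.
By \eqref{eq:c3}, flipping the sign that determines $\Lambda_{ll}$ changes $X_l$ by a factor of at most $e^{2\mu/p}$.
For uniform $\sigma$, it follows that $\E\,\Lambda_{ll}X_l\le\tanh(\mu/p)\,\E X_l$.
Hence $1\le4\tanh(\mu/p)\le4\mu/p$.
\end{proof}

No arccm for \eqref{eq:example} therefore certifies a speed above $4/p$ through \eqref{eq:c3}.
In contrast, Theorem~\ref{thm:lyap} in the Appendix gives a Lyapunov function with rate $1/8$ and $\mu<218$ for every $p$.

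\section{Conclusion}
\label{sec:conclusion}
Under Assumption~\ref{as:frozen}, the worst-case cost of the gradient condition is determined by an interpolation problem on the parameter set.
Up to the constants in \eqref{eq:sandwich}, nothing improves on averaging frozen designs.
At fixed $\ell_1$ radius and small rate loss, the cost is bounded on $\ell_1$ balls and simplices, and linear in $p$ on boxes and Euclidean balls.
The lower bounds restrict what a family of Riemannian metrics can certify; they do not restrict all controllers.
We have not determined the sharp dependence on $\kappa$, or whether growth with $p$ persists when the state dimension and the stiffness are both bounded.

\section{Appendix}
\label{sec:appendix}
The appendix of \cite{gessow} imposes the gradient condition on a control Lyapunov function instead of a metric.
We show that in this form the condition carries no dependence on $p$.
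The function obtained is locally Lipschitz, like a Riemannian energy, whereas \cite{gessow} asks for a $C^1$ function.

\begin{theorem}
\label{thm:lyap}
Let Assumption~\ref{as:frozen} hold, let $0<\eps<\lambda$, and put $\mu=L\log(\kappa)/\eps$.
There is a locally Lipschitz $V_\theta(x,x_d)$ with
\[
\kappa^{-1}\|x-x_d\|^2\le V_\theta\le\kappa\|x-x_d\|^2,\quad V_\theta\le e^{\mu|\theta-\theta'|}V_{\theta'},
\]
and the following property.
For all $\hat\theta\in\Theta$, $x\ne x_d$ and $u_d$ there is a $u$ such that, for every $\theta\in\Theta$, the upper Dini derivative of $V_{\hat\theta}$ in the direction $(F_\theta(x,u),F_{\hat\theta}(x_d,u_d))$ is at most
\[
-2(\lambda-\eps)V_{\hat\theta}+2\kappa\sqrt{V_{\hat\theta}}\,\|\Delta(x)^\top(\hat\theta-\theta)\| .
\]
\end{theorem}

\begin{proof}
Let $\eta_1,\dots,\eta_N$ be an $r$-net in $\Theta$ with $r=\eps/L$, so that $e^{\mu r}=\kappa$.
Let $E_k(x,x_d)$ be the squared distance in the complete metric $M_k=(W^{\eta_k})^{-1}$.
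It lies between $\kappa^{-1}\|x-x_d\|^2$ and $\|x-x_d\|^2$. Define
\[
V_\theta=\min_ke^{\mu|\theta-\eta_k|}E_k .
\]
The stated bounds follow from the net property and the triangle inequality.

Let $k$ attain the minimum at $(\hat\theta,x,x_d)$.
Its weight $e^{\mu|\hat\theta-\eta_k|}$ is at most $\kappa^2$, so $|\hat\theta-\eta_k|\le2r$.
By \eqref{eq:margin}, the frozen pair at $\eta_k$ satisfies \eqref{eq:c1} at $\hat\theta$ with rate $\lambda-\eps$.
Put $K=Y^{\eta_k}M_k$ and $A=\nabla_xF_{\hat\theta}+BK$.
By \eqref{eq:c2}, for every input value,
\[
\partial_{F_{\hat\theta}}M_k+M_kA+A^\top M_k\preceq-2(\lambda-\eps)M_k .
\]
As in \cite{ccm}, take a minimizing geodesic $\Gamma:[0,1]\to\R^n$ from $x_d$ to $x$, and set $u(s)=u_d+\int_0^sK(\Gamma)\Gamma'$ and $u=u(1)$.
The energy of the curve $\Gamma(s)+tF_{\hat\theta}(\Gamma(s),u(s))$ equals $E_k$ at $t=0$, and its derivative there is at most $-2(\lambda-\eps)E_k$.
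This energy bounds the squared distance between the endpoints of the curve.
Since $\sqrt{E_k}$ is $1$-Lipschitz in $x$, replacing $F_{\hat\theta}(x,u)$ by $F_\theta(x,u)$ adds at most $2\sqrt{E_k}\,\|\Delta(x)^\top(\hat\theta-\theta)\|$ to the derivative.
Finally, $V_{\hat\theta}\le e^{\mu|\hat\theta-\eta_k|}E_k$ everywhere, with equality at $(x,x_d)$.
Multiplying by the weight completes the proof.
\end{proof}

The minimum used here is a valid operation on control Lyapunov functions, but it does not produce a Riemannian metric.
Theorem~\ref{thm:lower} shows that metrics have no comparable substitute for it.

\end{document}
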